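# Best Action Selection in a Drifting Environment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xia, Qin, Yu and Liu showed that, in a stationary environment, the action with the largest ratio of expected reward to expected cost can be selected with exponentially small error. We determine how far stationarity can be relaxed. Suppose that one of $K$ actions has the best ratio in *every* round, by a factor of at least $e^\Delta$. The logarithms of the means move by at most $v$ per round, apart from a common shift. Expected rewards are at least $a$, and expected costs are at least $b$.

For $a,b\le e^{-2\Delta}/8$, we prove that consistent selection is possible if and only if $\cosh v<e^\Delta$. For $\Delta\le1/6$, $v\le\sqrt\Delta$ and $a,b\le1/4$, the minimax error exponent over all adaptive mechanisms is
$$\Theta\Big(\frac{\Delta^2}{K}\min\big\{a,\ b,\ ab\sqrt\Delta/v\big\}\Big).$$
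We also prove a lower bound on stationary Bernoulli instances with a small gap. When all means are scaled by $\theta\to0$, consistency under any fixed positive drift reduces the attainable exponent from order $\theta$ to order $\theta^2$.

**Keywords:** Bandit Algorithm, Lower Bound, Non-stationarity, Simpson's Paradox

## 1. INTRODUCTION

An advertiser looks for the keyword with the most clicks per unit of payment. A cloud customer looks for the spot instance with the most performance per unit of price. Xia et al. [15] formalized both tasks as *best action selection*, assuming that the reward and cost distributions never change. In practice, click rates and prices move with demand. One would hope that this is harmless as long as the same action remains the best.

When actions are ranked by their expected rewards, it is harmless: randomizing the order of play restores the stationary guarantees [2]. Ratios behave differently. An action can have the better ratio in every round and the worse ratio of totals, which is Simpson's paradox [12]. We show that the paradox limits every mechanism, and we find the limit.

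**Model Setup.** There are $K\ge2$ actions. Taking action $i$ in round $t$ reveals a reward $X^\lambda_{i,t}\in[0,1]$ and a cost $X^\mu_{i,t}\in[0,1]$, with means $\lambda_{i,t}$ and $\mu_{i,t}$. The distributions are fixed before play, and different rounds are independent. For $\Delta,a,b>0$ and $v\ge0$, the class $\mathcal C(\Delta,v,a,b)$ consists of the environments with three properties.

* **(A1) Gap.** Some action $i^*$ satisfies $\lambda_{i^*,t}/\mu_{i^*,t}\ge e^\Delta\lambda_{i,t}/\mu_{i,t}$ for all $i\ne i^*$ and all $t$.
* **(A2) Drift.** For each $t$ there is a number $c_t$ such that all $2K$ increments $\ln(\lambda_{i,t+1}/\lambda_{i,t})$ and $\ln(\mu_{i,t+1}/\mu_{i,t})$ lie in $[c_t-v,c_t+v]$.
* **(A3) Scale.** $\lambda_{i,t}\ge a$ and $\mu_{i,t}\ge b$ for all $i,t$.

The number $c_t$ represents a change of overall traffic, which affects no ratio. Every instance of [15] belongs to such a class with $v=0$. Unlike in [15], our gap is measured on the logarithmic scale.

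A mechanism $\mathcal M$ may be adaptive and randomized. After $n$ rounds it recommends an action $J_n$, with error probability $\mathscr E_n(\mathcal M)=\mathbb P\{J_n\ne i^*\}$. Define
$$\mathscr E_n^*=\inf_{\mathcal M}\sup_{\mathcal C(\Delta,v,a,b)}\mathscr E_n(\mathcal M),\qquad \mathcal R=\Delta^2\min\{a,\ b,\ ab\sqrt\Delta/v\},$$
where $\sqrt\Delta/0=\infty$. The letters $c$ and $C$ denote positive absolute constants.

**Proposed Mechanism.** To show that our lower bounds are tight, we design a matched pairs mechanism $\mathcal M_{\rm MP}$. It compares two actions only through observations that are close in time.

**Theoretical Results.** We prove three lower bounds. All of them use independent Bernoulli rewards and costs.

1. *An exact threshold* (Theorems 1 and 3). Let $a,b\le e^{-2\Delta}/8$. If $\cosh v\ge e^\Delta$, then $\mathscr E_n^*\ge1/2$ for every $n$. Otherwise $\mathscr E_n^*$ decays exponentially.
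2. *The optimal exponent* (Theorem 4 and Corollary 5). For $\Delta\le1/6$, $v\le\sqrt\Delta$, $a,b\le1/4$ and all $n,K$,
$$\tfrac14e^{-Cn\mathcal R/K}\le\mathscr E_n^*\le3e^{-cn\mathcal R/K}.$$
3. *A loss without drift* (Theorem 6). When all means are scaled by $\theta$, the bounds in [15, Section 5.1] place the exponent between orders $\theta^2$ and $\theta$. Order $\theta$ is attainable. However, on stationary instances with gap $\Delta\le1/12$, order $\theta^2$ is optimal among mechanisms that remain consistent under a fixed drift $v\in(0,\sqrt\Delta]$.

## 2. RELATED WORK

*Stationary setting.* Fixed-budget best arm identification is studied in [3, 5]. Random costs enter the objective in [15] and the budget in [9]. Our change-of-measure steps follow this literature.

*Non-stationary setting.* Allesiardo et al. [2] treat a persistent best arm under arbitrary changes of the means. Other work treats exogenous variation [10], shifting means [16], and the best arm at a target time [4]. These papers rank arms by expected reward. Abbasi-Yadkori et al. [1] prove that robustness to an adversary lowers the attainable exponent on stochastic instances. Theorem 6 is a statement of that type. Their loss is bounded in terms of $K$, whereas ours is unbounded already for $K=2$. Kim [7] describes Thompson sampling for fixed log-odds contrasts with a level that changes between batches.

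*Stratified comparison.* The closest ideas come from statistics. Comparing cross products within strata goes back to Mantel and Haenszel [8]. Robins et al. [11] prove lower bounds for bilinear functionals by perturbing two nuisance functions with shared random signs, and we use that device. Our power $\Delta^{5/2}$ corresponds to their second-order rate $N^{-4\beta/(4\beta+1)}$ evaluated at smoothness $\beta=1$. A bias floor that is quadratic in the roughness also occurs in variance estimation [14].

Those results concern estimation from a non-adaptive sample. Here the sampling is adaptive, the ordering must hold in every round, and the bounds must capture both the factor $K$ and exponentially small errors. We know of no earlier threshold or minimax exponent for ratio selection under drift.

## 3. MECHANISM

Pooling fails however slow the drift is. Let $\Delta\le2/5$, choose $0<\omega\le v$ with $\omega/\pi$ irrational, and set
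$$(\lambda_{1,t},\mu_{1,t},\lambda_{2,t},\mu_{2,t})=\tfrac14\big(e^\Delta,\ e^{-\sin\omega t},\ e^{\sin\omega t},\ 1\big).$$
Action 1 is better by the factor $e^\Delta$ in every round. Let $M=\frac1{2\pi}\int_0^{2\pi}e^{\sin y}dy\ge5/4$. By equidistribution, the empirical ratios of the uniform mechanism $\mathcal M_{\rm U}$ of [15] converge to $e^\Delta/M$ and $M$. Since $e^\Delta<M^2$, its error probability tends to one. Choosing the actions by a fair coin gives the same limits.

We therefore work in blocks of $h\ge2$ consecutive rounds. The knockout schedule with growing repetitions is that of Feige et al. [6].

> **Algorithm 1: Matched Pairs Mechanism ($\mathcal M_{\rm MP}$)**
>
> Set $m=\lfloor n/(4Kh)\rfloor$. In phase $r=1,2,\dots$, pair up the surviving actions, with at most one bye. Each pair plays a duel of $rm$ blocks, and the loser is removed. Return the last survivor.
>
> One block of a duel between $i$ and $j$ runs as follows.
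> 1. In each round $t$, draw $(I,z)$ uniformly from $\{i,j\}\times\{\lambda,\mu\}$ and take action $I$. With probability $X^z_{I,t}$, record a *mark* labelled $(I,z)$.
> 2. Match the first mark of the block with the second, the third with the fourth, and so on.
> 3. A matched pair labelled $\{(i,\lambda),(j,\mu)\}$ gives a point to $i$. One labelled $\{(j,\lambda),(i,\mu)\}$ gives a point to $j$.
>
> The action with more points wins the duel. Ties are broken arbitrarily.

Phase $r$ has at most $K2^{1-r}$ duels, so at most $Kmh\sum_r r2^{1-r}\le n$ rounds are used.

## 4. MECHANISM ANALYSIS

Write $\phi(\gamma)=(1-e^{-\gamma/2})^2$. In this section, the reward and cost of a round may be dependent.

**THEOREM 1.** *Let $w=v(h-1)$, and suppose that $\gamma=\Delta-\ln\cosh w>0$. On $\mathcal C(\Delta,v,a,b)$,*
$$\mathscr E_n(\mathcal M_{\rm MP})\le2\exp\Big\{-\Big\lfloor\frac n{4Kh}\Big\rfloor\kappa\Big\},\qquad \kappa=\frac{e^{-4w}\phi(\gamma)}{800}\,h\min\{a,b,abh\}.$$

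PROOF. Fix a block in a duel between $i=i^*$ and $j$. We proceed in three steps.

**(S1) One matched pair.** The following inequality is the source of the threshold.

**LEMMA 2.** *For rounds $s,t$ of the block,*
$$\lambda_{i,s}\mu_{j,t}+\lambda_{i,t}\mu_{j,s}\ge e^\gamma(\lambda_{j,s}\mu_{i,t}+\lambda_{j,t}\mu_{i,s}).$$

*Proof of Lemma 2.* Put $Z=(\lambda_{j,s}\mu_{i,s}\lambda_{j,t}\mu_{i,t})^{1/2}$. By the AM–GM inequality and (A1), the left side is at least $2e^\Delta Z$. The sum on the right equals $2Z\cosh(y/2)$, where $y=\ln(\lambda_{j,t}/\lambda_{j,s})-\ln(\mu_{i,t}/\mu_{i,s})$. By (A2), $|y|\le2w$. □

Round $t$ is marked with probability $\sigma_t=(\lambda_{i,t}+\mu_{i,t}+\lambda_{j,t}+\mu_{j,t})/4$. Condition on the set of marked rounds, which determines the matching. The labels are then independent, and each label has probability equal to its mean divided by $4\sigma_t$.

Let $Y\in\{-1,0,1\}$ be the net score of $i$ from one matched pair. Put $p=\mathbb P\{Y=1\}$ and $q=\mathbb P\{Y=-1\}$. Lemma 2 gives $q\le e^{-\gamma}p$, so
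$$\mathbb Ee^{-\gamma Y/2}=1-p(1-e^{-\gamma/2})+q(e^{\gamma/2}-1)\le1-p\,\phi(\gamma).\tag{1}$$

Let $\tau$ minimize $\sigma_t$ over the block, and write $\sigma=\sigma_\tau$ and $\Pi=\lambda_{i,\tau}\mu_{j,\tau}$. By (A2), every label probability in the block is at least $e^{-2w}$ times its value at $\tau$. Hence
$$p\ge g:=e^{-4w}\,\Pi/(8\sigma^2).$$
Note that $g\le1/2$, because $\Pi\le4\sigma^2$. Also $\Pi\ge\lambda_{j,\tau}\mu_{i,\tau}$, and one of the four means at $\tau$ is at least $\sigma$. Therefore
$$\Pi\ge\sigma\min\{a,b\},\qquad \Pi\ge ab.\tag{2}$$

**(S2) One block.** The number $N$ of marks stochastically dominates a binomial variable with parameters $h$ and $\sigma$. Let $d=\min\{h,\lceil2/\sigma\rceil\}$, so that $d\ge2$ and $\min\{1,h\sigma\}\le d\sigma\le3$.

The $h$ binomial trials contain at least $h/(2d)$ disjoint groups of size $d$. Split a group into two parts, each of size at least $d/3$. Both parts contain a success with probability at least $(1-e^{-d\sigma/3})^2\ge(d\sigma)^2/25$. For $y\in[0,1]$ we have $1-e^{-y}\ge y/2$, and thus
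$$\mathbb Ee^{-y\lfloor N/2\rfloor}\le\exp\Big\{-\frac h{2d}\cdot\frac y2\cdot\frac{(d\sigma)^2}{25}\Big\}\le\exp\Big\{-\frac{y\,h\sigma\min\{1,h\sigma\}}{100}\Big\}.$$
Let $W$ be the net score of $i$ in the block. Taking $y=g\phi(\gamma)$ and using (1) and (2), we get
$$\mathbb Ee^{-\gamma W/2}\le\exp\Big\{-\frac{e^{-4w}\phi(\gamma)}{800}\,h\min\{\Pi/\sigma,\ h\Pi\}\Big\}\le e^{-\kappa}.$$

**(S3) The tournament.** Given the history before a duel, its blocks are independent. By Markov's inequality, $i^*$ is removed in phase $r$ with probability at most $e^{-rm\kappa}$. Finally, $\min\{1,\sum_{r\ge1}e^{-rm\kappa}\}\le2e^{-m\kappa}$. □

## 5. LOWER BOUNDS FOR THE BERNOULLI SETTING

In this section, rewards and costs are independent Bernoulli variables given their means. We draw the means at random before play. A lower bound on the average error then holds for at least one fixed environment.

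Let $D$ denote KL divergence. For every event $A$, data processing and the Bretagnolle–Huber inequality [13, Chapter 2] give
$$D(P\|Q)\ge P(A)\ln\frac1{Q(A)}-\ln2,\qquad P(A)+Q(A^c)\ge\tfrac12e^{-D(P\|Q)}.\tag{3}$$
For Bernoulli distributions we use the standard bounds
$$D(p\|q)\le\frac{(p-q)^2}{q(1-q)},\qquad D(p\|q)\le\frac18\Big(\ln\frac p{1-p}-\ln\frac q{1-q}\Big)^2.\tag{4}$$

### 5.1 The Threshold

With $h=2$, Theorem 1 gives exponential decay whenever $\cosh v<e^\Delta$. This condition cannot be weakened.

**THEOREM 3.** *Let $a,b\le e^{-2\Delta}/8$ and $\gamma=\max\{0,\Delta-\ln\cosh v\}$. Then $\mathscr E_n^*\ge\frac14e^{-n\gamma^2/4}$. If $\cosh v\ge e^\Delta$, then $\mathscr E_n^*\ge1/2$ for all $n$, and no mechanism has vanishing error on every environment of the class.*

PROOF. Choose $s\in[0,v]$ with $G:=\cosh s=e^{\Delta-\gamma}$. Let $\xi_1,\xi_2,\dots$ be independent uniform signs. The means of two random environments $\nu_1,\nu_2$ are the following entries divided by $4G$.

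| | $\lambda_{1,t}$ | $\mu_{1,t}$ | $\lambda_{2,t}$ | $\mu_{2,t}$ |
|---|---|---|---|---|
| $\nu_1$, $t$ odd | $\sqrt G$ | $e^{-\xi_ts}$ | $e^{\xi_ts-\gamma}$ | $\sqrt G$ |
| $\nu_1$, $t$ even | $G$ | $\sqrt G$ | $\sqrt Ge^{-\gamma}$ | $G$ |
| $\nu_2$, $t$ odd | $\sqrt Ge^{-\gamma}$ | $G$ | $G$ | $\sqrt G$ |
| $\nu_2$, $t$ even | $e^{\xi_ts-\gamma}$ | $\sqrt G$ | $\sqrt G$ | $e^{-\xi_ts}$ |

All entries lie in $[e^{-s-\gamma},e^s]$. Every further action has the constant reward entry $e^{-s-\gamma}$ and cost entry $e^s$, so its ratio is never above that of action 1 or 2.

We check that every realization belongs to the class.

* In $\nu_j$, action $j$ beats action $3-j$ by the factor $Ge^\gamma=e^\Delta$ in every round.
* In each step, the four logarithmic increments in the table are $c_t,c_t,c_t+s,c_t-s$, where $|c_t|=\frac12\ln G\le s$. The further actions have increment zero. So (A2) holds.
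* Since $e^s<2G$, all means lie in $[e^{-2\Delta}/8,\,1/2]$.

The sign $\xi_t$ is independent of the past, and it affects at most one of the two means of any action. Since $\mathbb Ee^{\pm\xi_ts}=G$, the observations have the same law as if each $e^{\pm\xi_ts}$ were replaced by $G$.

If $\gamma=0$, this replacement makes $\nu_1$ and $\nu_2$ identical. The two average errors then sum to at least one. By dominated convergence, the error cannot tend to zero on every realization.

In general, the replacement leaves equal cost means. The reward means are at most $1/4$ and differ by a factor of at most $e^\gamma$. Their logits thus differ by at most $4\gamma/3$. By (4) and the chain rule, the divergence over $n$ rounds is at most $n\gamma^2/4$. The second inequality in (3) completes the proof. □

For fixed $K,a,b,\Delta$ in this range, Theorems 1 and 3 show that the exponent vanishes like $(\Delta-\ln\cosh v)^2$ at the threshold. The example has $|c_t|\le\Delta/2$. So if one insists on $c_t=0$ in (A2), the critical drift still lies within $\Delta/2$ of $\operatorname{arccosh}e^\Delta$, which is asymptotic to $\sqrt{2\Delta}$ as $\Delta\to0$.

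### 5.2 The Error Exponent

**THEOREM 4.** *If $\Delta\le1/6$, $v\le2\sqrt\Delta$ and $a,b\le1/4$, then $\mathscr E_n^*\ge\frac14\exp\{-Cn\mathcal R/K\}$ for all $n$ and $K$.*

The idea is to give all ratios a common fluctuation, and to give each action a fluctuation of its own scale. The best action is the one for which the two fluctuations are synchronized. Noticing this requires two nonzero observations close in time, at least one of which is of the rarer kind.

PROOF. We proceed in four steps.

**(S1) Reduction.** For $j\in[K]$, let $P_j$ be the law of the history under a mixture of environments in the class with best action $j$. Suppose that some law $P_0$ satisfies $\sum_jD(P_0\|P_j)\le L$. At least $K/2$ indices have $P_0\{J_n=j\}\le1/2$, and one of them has $D(P_0\|P_j)\le2L/K$. By (3),
$$\mathscr E_n^*\ge P_j\{J_n\ne j\}\ge\tfrac14e^{-4L/K}.$$
It therefore suffices to obtain $L\le Cn\mathcal R$.

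First let every action have constant means $(2a,2b)$ under $P_0$. To obtain $P_j$, multiply $\lambda_j$ by $e^\Delta$ if $a\le b$, and otherwise multiply $\mu_j$ by $e^{-\Delta}$. By (4), each selection of $j$ contributes at most $6\Delta^2\min\{a,b\}$ to $D(P_0\|P_j)$. So we may take
$$L=6n\Delta^2\min\{a,b\}.\tag{5}$$
This settles $v=0$. For $v>0$, set
$$u=\sqrt{6\Delta}\le1,\qquad \ell=\lceil8u/v\rceil\le22\sqrt\Delta/v,$$
$$p_{\rm r}=880\min\{a,b\},\qquad p_{\rm f}=880\max\{a,b\}.$$
If $4\ell p_{\rm f}>1$, then $\min\{a,b\}\le3520\,\ell ab$, and (5) suffices. Assume from now on that $4\ell p_{\rm f}\le1$. We construct a second family with $L\le Cn\,ab\,\ell\Delta^2$. The better of the two families proves the theorem.

**(S2) The environments.** For $k=0,1,\dots$, define the tent $x_k(t)=u\max\{0,1-|t/\ell-k|\}$. Call the indices $\lfloor t/\ell\rfloor$ and $\lfloor t/\ell\rfloor+1$ *active* in round $t$. Their tents sum to $u$, and all other tents vanish. Each index is active in at most $2\ell$ rounds.

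For a bounded real sequence $z$, put
$$F_t(z)=\prod_{k\text{ active}}\big(1+\tanh(z_kx_k(t))\big)=\prod_{k}\frac{e^{z_kx_k(t)}}{\cosh(z_kx_k(t))}.$$
The function $\ln(1+\tanh y)$ is 2-Lipschitz, and only two tents change in one step. Therefore
$$e^{-2u\|z\|_\infty}\le F_t(z)\le4,\qquad \Big|\ln\frac{F_{t+1}(z)}{F_t(z)}\Big|\le\frac{4u\|z\|_\infty}\ell.\tag{6}$$
For $u\le1$ we have $\prod_k(1+\tanh^2x_k(t))\ge1+\tanh^2(u/2)\ge1+u^2/5\ge e^{u^2/6}$. Hence every sign sequence $\xi$ satisfies
$$\begin{aligned}F_t(\xi)F_t(-\xi)&=\prod_k\big(1-\tanh^2x_k(t)\big)\le e^{-u^2/6},\\ \frac{F_t(2\xi)}{F_t(\xi)^2}&=\prod_k\big(1+\tanh^2x_k(t)\big)^{-1}\le e^{-u^2/6}.\end{aligned}\tag{7}$$

If $a\le b$, call the reward *rare* and the cost *frequent*, and set $\epsilon=-1$. Otherwise reverse the names and set $\epsilon=1$. Let $\xi^0,\dots,\xi^K$ be independent sequences of independent uniform signs.

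Each reward mean has the form $55aF_t(z)F_t(z')$, and each cost mean has the form $55bF_t(z)F_t(z')$. The pair $(z,z')$ is chosen as follows.

| | rare coordinate | frequent coordinate |
|---|---|---|
| ordinary action $i$ | $(\xi^0,\ \xi^i)$ | $(\xi^i,\ 0)$ |
| planted action | $((1+\epsilon)\xi^0,\ 0)$ | $(\epsilon\xi^0,\ 0)$ |

Under $P_0$ all actions are ordinary. Under $P_j$, action $j$ is planted and the others are ordinary.

All means are at most $p_{\rm f}\le1$. In every cell, $\|z\|_\infty+\|z'\|_\infty\le2$. So (6) gives (A2) with $c_t=0$, and it gives (A3) because $e^4<55$.

For (A1), consider the quotient of the rare mean by the frequent mean. All ordinary actions share the same quotient. By (7), the planted quotient is larger by a factor of at least $e^\Delta$ when $\epsilon=-1$, and smaller by such a factor when $\epsilon=1$. In both cases the planted action is best with gap at least $\Delta$.

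**(S3) An enlarged history.** We generate the observations so that the posterior of the signs factorizes. In each round, the rare and frequent coordinates of the selected action have independent *gates*. They open with probabilities $p_{\rm r}$ and $p_{\rm f}$, whichever action is selected.

For each active $k$, an open gate produces a *first bit* and a *second bit* in $\{-1,1\}$. Given the signs, the bits are independent, with means $\tanh(z_kx_k(t))$ and $\tanh(z'_kx_k(t))$ respectively. The observation is 1 exactly when the gate opens and all four bits equal 1. Since $880/16=55$, it has the required distribution.

Add the gates, the bits and the mechanism's random seed to the history. The mechanism itself is unchanged, so (S1) applies to these enlarged laws.

Under each law, a bit $B$ is either fair or *carries* a single hidden sign $\zeta$. In the latter case its likelihood is $e^{\zeta By}/(2\cosh y)$, where the weight $y$ is determined by the history and $|y|\le2u$. The actions and gates contribute no factor that depends on the signs. Thus the signs remain independent given the history. A new bit of weight $y$ that carries $\zeta$ has conditional mean
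$$\tanh(y)\,\tanh\Big(\sum B'y'\Big),\tag{8}$$
where the sum runs over the earlier bits that carry $\zeta$. Each gate produces at most one bit carrying a given sign.

**(S4) Summing the divergences.** Fix an open gate on action $i$ and an active index $k$. Consider the gates opened earlier while $k$ was active. Let $N$ be their number, $N_j$ the number on action $j$, and $N_{\rm r}$ the number of rare ones.

For a bit with index $k$, let $\delta_j$ be the absolute difference between its conditional means under $P_0$ and $P_j$. We bound $\delta_j$ using (8) and the fact that $\tanh$ is 1-Lipschitz.

1. *First bit of a rare gate, $j\ne i$.* It carries $\xi^0_k$ with the same weight under both laws. The two sums in (8) differ only through gates on action $j$, by at most $u$ per gate. Thus $\delta_j\le u^2N_j$.
2. *Either bit of a rare gate, $j=i$.* The two conditional means are at most $u^2N$ and $4u^2N$ in absolute value. Thus $\delta_j\le5u^2N$.
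3. *First bit of a frequent gate, $j=i$.* Write $x=x_k(t)$. Let $A$ be the contribution of the earlier frequent gates on $j$ to (8) under $P_0$. The conditional mean under $P_0$ is $\tanh(x)\tanh(A+A')$, with $|A'|\le uN_{\rm r}$. Under $P_j$ it is
$$\tanh(\epsilon x)\tanh(\epsilon A+A'')=\tanh(x)\tanh(A+\epsilon A''),$$
with $|A''|\le2uN_{\rm r}$. The term $A$ is common to both, so $\delta_j\le3u^2N_{\rm r}$.
4. *All other bits.* They are fair under both laws, or they carry $\xi^i_k$ with $i\ne j$. In either case $\delta_j=0$.

Every conditional mean is at most $\tanh2$ in absolute value. By (4), a bit therefore contributes at most $\delta_j^2\cosh^22\le15\delta_j^2$ to the divergence. Now sum over $j$, using $\sum_jN_j^2\le N^2$. For each active index, an open rare gate contributes at most $15\cdot51\,u^4N^2$, and an open frequent gate contributes at most $15\cdot9\,u^4N_{\rm r}^2$.

These bounds no longer depend on the selected actions. The counts $N$ and $N_{\rm r}$ are sums of independent indicators, and they are independent of the current gate. Their means are at most $4\ell p_{\rm f}\le1$ and $2\ell p_{\rm r}\le1$. Hence $\mathbb EN^2\le8\ell p_{\rm f}$ and $\mathbb EN_{\rm r}^2\le4\ell p_{\rm r}$.

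Actions and gates have the same conditional laws under all the $P_j$. With two active indices per round, the chain rule gives
$$\sum_{j=1}^KD(P_0\|P_j)\le30nu^4\big(51p_{\rm r}\cdot8\ell p_{\rm f}+9p_{\rm f}\cdot4\ell p_{\rm r}\big)\le Cn\,ab\,\ell\Delta^2.\qquad\square$$

**COROLLARY 5.** *Let $\Delta\le1/6$, $v\le\sqrt\Delta$ and $a,b\le1/4$. Then $\frac14e^{-Cn\mathcal R/K}\le\mathscr E_n^*\le3e^{-cn\mathcal R/K}$. In particular, the number of rounds needed for worst-case error $\varepsilon\le1/10$ is*
$$\Theta\left(K\Big(\frac1{\Delta^2\min\{a,b\}}+\frac v{ab\,\Delta^{5/2}}\Big)\ln\frac1\varepsilon\right).$$

PROOF. The lower bound is Theorem 4. For the upper bound, apply Theorem 1 with
$$h=\min\big\{1+\lfloor\sqrt\Delta/v\rfloor,\ \lceil1/\max\{a,b\}\rceil\big\}\ge2.$$
Then $w\le\sqrt\Delta$, so $\gamma\ge\Delta/2$ and $\kappa\ge ch\mathcal R$. Also $\kappa\le1/400$, so removing the floor costs a factor of at most $e^{1/400}$. □

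If $v>\sqrt\Delta$ but $\ln\cosh v\le(1-\eta)\Delta$ for some $\eta>0$, then $v\le2\sqrt\Delta$. Taking $h=2$ gives the same conclusion, with $c$ depending on $\eta$.

### 5.3 Stationary Instances

Call a mechanism *$(\Delta,v)$-consistent* if its error tends to zero on every environment in $\bigcup_{a,b>0}\mathcal C(\Delta,v,a,b)$. No rate of convergence is required. The next theorem is the counterpart of [15, Theorem 8] for these mechanisms.

**THEOREM 6.** *Let $\Delta\le1/12$, $0<v\le\sqrt\Delta$ and $\theta\le1/4$. Consider a stationary Bernoulli instance with all means in $(0,\theta]$, whose two largest ratios differ by the factor $e^\Delta$. On this instance, every $(\Delta,v)$-consistent mechanism satisfies*
$$\limsup_{n\to\infty}-\frac1n\ln\mathscr E_n(\mathcal M)\le C\Delta^2\min\{\theta,\ \theta^2\sqrt\Delta/v\}.$$

PROOF. Let actions 1 and 2 be the best and second best, and let $P$ be the law of the history. Suppose that $Q$ is its law under a fixed mixture of environments from the union above, all with best action 2. By dominated convergence, $Q\{J_n\ne1\}\to1$. By (3), the exponent under $P$ is then at most $\limsup_n D(Q\|P)/n$.

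Replacing $\mu_2$ by $\mu_2e^{-2\Delta}$ gives such a $Q$, with $D(Q\|P)\le6n\theta\Delta^2$ by (4). Now set $u=\sqrt{12\Delta}\le1$ and $\ell=\lceil8u/v\rceil\le29\sqrt\Delta/v$. If $16\ell\theta>1$, this first bound already proves the theorem.

Otherwise, draw a sequence $\xi$ of independent uniform signs. Multiply $\mu_2$ by $F_t(-\xi)$, and multiply $\lambda_i$ by $F_t(\xi)$ for every $i\ne2$. By (6), the drift is at most $v$, and the means are at most one and bounded away from zero. By (7), action 2 gains a factor of at least $e^{2\Delta}$ against every other action. So this mixture is also an admissible $Q$.

Enlarge the history as before. Each of the two gates now opens with probability $4\theta$ and produces one bit per active index. For a perturbed coordinate this bit has mean $\pm\xi_k\tanh x_k(t)$, and otherwise it is fair. An open gate also produces a coin whose success probability is the unperturbed mean divided by $\theta$. The observation is 1 exactly when the gate opens, both bits equal 1, and the coin succeeds.

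Gates and coins have the same conditional laws under $P$ and $Q$, and all bits are fair under $P$. Under $Q$, (8) bounds the absolute conditional mean of a bit by $u^2N$, with $N$ defined as in (S4). Here $\mathbb EN\le16\ell\theta\le1$, so $\mathbb EN^2\le32\ell\theta$. Each round produces $16\theta$ bits in expectation. By (4),
$$D(Q\|P)\le n\cdot16\theta\cdot u^4\cdot32\ell\theta\le Cn\theta^2\Delta^{5/2}/v.\qquad\square$$

### 5.4 Discussions

Xia et al. scale the rewards, the costs, or both by $\theta$. In all three variants they guarantee an exponent of order $\theta^2$ and rule out more than order $\theta$. Corollary 5 separates the variants. Fix the other parameters within its range and let $\theta\to0$. Scaling only $a$ or only $b$ gives a minimax exponent of order $\theta$. Scaling both gives order $\theta$ when $v=0$, but order $\theta^2$ for every $v>0$.

The loss occurs even when the environment does not actually drift. Take an instance covered by Theorem 6 and multiply all its means by $\theta$.

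* With $h=\lceil\sqrt n\rceil$, Theorem 1 shows that $\mathcal M_{\rm MP}$ is consistent on all stationary instances and has exponent at least of order $\theta$.
* With $h=1+\lfloor\sqrt\Delta/v\rfloor$, it is $(\Delta,v)$-consistent and has exponent at least of order $\theta^2$. By Theorem 6, no such mechanism has a better order.

So the guarantee of [15] can be improved in its dependence on $\theta$, or extended to drifting environments, but no single mechanism does both.

## 6. TWO DEGENERATE CASES

The threshold requires noise in both the rewards and the costs. It disappears in the two degenerate cases of [15, Section 6].

**PROPOSITION 7.** *Suppose it is known that $X^\mu_{i,t}=\mu_{i,t}$ for all $i,t$, or it is known that $X^\lambda_{i,t}=\lambda_{i,t}$ for all $i,t$. Under (A1) and (A3) alone, some mechanism has error at most $2\exp\{-\frac12\lfloor n/(4K)\rfloor\,ab\,\phi(\Delta)\}$.*

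PROOF. Use the tournament of Algorithm 1 with blocks of one round. In each round, select one of the two duelling actions uniformly at random. With deterministic costs, give it a point with probability $bX^\lambda/X^\mu$. With deterministic rewards, give its opponent a point with probability $aX^\mu/X^\lambda$.

In either case the best action scores with probability $p\ge ab/2$, and its opponent scores with probability at most $e^{-\Delta}p$. Now apply (1) with $\gamma=\Delta$, followed by step (S3) of Theorem 1. □

## 7. CONCLUSION AND FUTURE WORK

In the parameter ranges stated above, we found the exact drift at which best action selection becomes impossible, and the minimax exponent up to constants away from that threshold. We also showed that tolerating drift has a cost on stationary instances.

Three questions remain open. First, we have not determined the joint dependence on $K$, $a$ and $b$ as $v$ approaches the threshold. Second, our bounds use only the smallest gap, and it would be useful to account for all the gaps. Third, the exact threshold is unknown for other drift conditions, such as a bound on higher-order differences.
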